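# How Wide Must Sliding Window Attention Be to Use Its Whole Reach?

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer with sliding window attention (SWA) of window size $W$ needs $n\approx N/W$ layers before its last position depends on all $N$ input tokens. We ask what more it needs in order to reproduce full attention of hidden dimension $d$. For one full-attention layer, $n$ layers of hidden dimension $3d+5$ suffice. For two full-attention layers, a network with $\sigma$ spare layers needs hidden dimension
$$\Theta\big(d+d\sqrt{n/\sigma}\big),$$
for every $\sigma$ above an absolute constant. The lower bound holds at constant error, with unlimited precision and MLP size. When $W\le n$, the same dimension suffices for full-attention transformers of every depth, and even for all continuous causal maps. In this regime, SWA of hidden dimension $D\gg d$ can use all but a fraction $\Theta(d^2/D^2)$ of its receptive field, up to a constant number of windows.

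## 1 Introduction

Sliding window attention (Beltagy et al., 2020) moves information by at most $W$ positions per layer. Covering $N$ tokens therefore takes
$$n=\left\lceil \frac{N-1}{W}\right\rceil$$
layers. At that depth every token can influence the last output. This does not mean that the network can combine the tokens as full attention does.

Anonymous (2026) approximate one full-attention layer of dimension $d$ by about $n+W$ SWA layers of hidden dimension about $2nd$. Repeating their construction handles $L$ layers in depth about $L(n+W)$. They observe that, if this hidden dimension were optimal, it would support a picture in which the $k$-th window works at capacity $1/k$. An $\ell$-layer network would then have effective context $WH_\ell$, where $H_\ell$ is the harmonic number.

We study the exchange between hidden dimension and *spare layers*, meaning layers beyond the first $n$. There is a real bottleneck, but it appears only when the target has a second layer. It follows a square-root law, and on long contexts it does not worsen as the target gets deeper. The sections are as follows.

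- Section 2 defines the architectures and the notion of simulation.
- Section 3 locates the bottleneck informally.
- Section 4 simulates one layer with no spare layer and hidden dimension $O(d)$.
- Section 5 shows that two layers require $\Omega(nd^2/D^2)-O(1)$ spare layers.
- Section 6 matches this bound, for two layers and for targets of arbitrary depth.

### 1.1 Related Work

**Expressivity of local architectures.** The closest work is the simulation of Anonymous (2026). Their depth lower bound, like the sliding-window bound of Cooper et al. (2026), says that the receptive field must cover the input. Ours applies after it does. Li & Cotterell (2026) study the formal languages recognized with local attention, and Yun et al. (2020) prove universality of sparse attention at unrestricted depth. For convolutional networks, Hwang & Kang (2022) treat minimal depth with unrestricted width, and small width with unrestricted depth. We know of no earlier tight trade-off between these extremes for uniform approximation.

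**Communication lower bounds.** Our lower bound adapts the square-root counting argument for three-party simultaneous messages (Nisan & Wigderson, 1993; Pudlák et al., 1997; Babai et al., 2003). Terrier (1996) uses a similar count for real-time one-way cellular automata. We replace counting by the Borsuk–Ulam theorem, as in the theory of nonlinear widths (DeVore et al., 1989). For full attention, Chen et al. (2024) prove multi-layer lower bounds at bounded precision, and Kozachinskiy (2024) proves one-layer bounds at infinite precision with bounded MLP size.

**Ingredients of the constructions.** Passing keys along while accumulating softmax sums is the idea of Ring Attention (Liu et al., 2023). Shifted grids with additive codes come from Kolmogorov (1957) and Ostrand (1965). Storing a dictionary as an interpolating polynomial is standard in cryptography (see Garimella et al., 2021). Our main new tools are Lemmas 14 and 15, which replace an arbitrarily complicated dependence on a long prefix by $O(d)$ extra numbers per later token.

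### 1.2 Notations

We write $[m]=\{1,\dots,m\}$, and $(a,b]$ for an interval of integers. Brackets $[\mathbf u,\mathbf v]$ denote concatenation, and $\mathbf x_{\le t}=(\mathbf x_1,\dots,\mathbf x_t)$. Norms and diameters refer to the infinity norm. Constants in $O(\cdot)$ are absolute, and those in $O_r(\cdot)$ depend only on $r$. Throughout, $N\ge2$.

## 2 The Transformer Architecture

### 2.1 Standard Attention

We use the layers of Anonymous (2026). A head outputs $\mathbf V\sum_{i\le t}\alpha_{ti}\mathbf h_i$, where $\alpha_{ti}$ is the softmax of the logits $(\mathbf Q\mathbf h_t)^\top\mathbf K\mathbf h_i$. A layer adds its heads to $\mathbf h_t$ and then applies a residual MLP with continuous activation.

For a single-head layer, put
$$\mu(\mathbf h,\mathbf h')=e^{(\mathbf Q\mathbf h)^\top\mathbf K\mathbf h'}\,[\mathbf V\mathbf h',1]\in\mathbb R^{d+1}.$$
The output at $t$ is a continuous function of $\mathbf h_t$ and $\sum_{i\le t}\mu(\mathbf h_t,\mathbf h_i)$. On bounded inputs the softmax denominator has a positive lower bound. We clip it there, so that this function is defined everywhere.

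**Definition 1 (Causal map).** A causal map of dimension $d$ is a sequence of continuous functions $f_t(\mathbf x_{\le t})\in\mathbb R^d$, where each token ranges over a cube in $\mathbb R^d$.

Every full-attention decoder of hidden dimension $d$ is a causal map.

### 2.2 Sliding Window Attention

In SWA, position $t$ attends to positions $\max(1,t-W),\dots,t$. A network of hidden dimension $D\ge d$ starts from $[\mathbf x_t,\mathbf 0]+\mathbf p_t$, with freely chosen positional embeddings $\mathbf p_t$. It uses ReLU MLPs and outputs the first $d$ coordinates of its last layer.

**Definition 2 (Simulation depth).** Fix $N,W,d,D$. A causal map is *simulated in depth $\ell$* if, for every $\varepsilon>0$, some $\ell$-layer SWA network approximates it within $\varepsilon$ at all positions and on all inputs in $([-1,1]^d)^N$. Let $\ell_L$ be the least depth that simulates every $L$-layer single-head full-attention transformer. Let $\ell_\infty$ be the least depth that simulates every causal map.

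Uniform attention makes the last output depend on the first token, and a layer can be the identity. Hence
$$n\le\ell_1\le\ell_2\le\dots\le\ell_\infty .$$

**Remark 3.** As in Anonymous (2026), states are real vectors and MLP size is not counted. We do not count heads either. These conventions strengthen the lower bound, and make the upper bounds statements about expressivity only.

## 3 An Intuitive View of the Bottleneck

Consider a network with $\sigma$ spare layers, and let $s\approx\sigma W$. The states that depend both on the first token and on one of the last $s$ tokens lie in a corner of the network, $s$ positions wide and about $2\sigma$ layers high. Only $O(sD)$ numbers enter this corner. Those coming from the left were computed without the last tokens. Those coming from below were computed without the first token.

Suppose the middle of the sequence stores $s$ tables, each of size $m\times m$. The first token selects a row, and each of the last $s$ tokens selects a column of its own table. No state outside the corner knows which entries are wanted. An obvious solution is to deliver the selected row of every table, which takes $msd$ numbers. The tables fit in the input when $m^2s\approx N$. This suggests
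$$D\approx md\approx d\sqrt{n/\sigma}.$$

Two attention layers can perform this task: one forms the addresses and the other looks them up. In a single layer, each query is known from the start, and the difficulty does not arise.

## 4 One Layer Needs No Spare Depth

**Theorem 4 (One layer).** *If $D\ge 3d+5$, then $\ell_1=n$.*

*Sketch of Proof.* A copy of the sequence moves $W$ positions to the right in each layer. Every position sees each earlier token pass through its window, and adds the corresponding term $\mu$ to an accumulator. It never stores the prefix. □

The proof is in Appendix A. In particular, hidden dimension of order $nd$ is not necessary.

## 5 Two Layers Need Spare Depth

**Theorem 5 (Lower bound).** *Let $D\ge d\ge6$, and suppose that*
$$n\le \ell\le (n-1)\Big(1+\frac{(d-5)^2}{17D^2}\Big).$$
*There is a two-layer single-head transformer of dimension $d$, with zero MLPs, that no $\ell$-layer SWA network of hidden dimension $D$ approximates with uniform error below $3/4$.*

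**Remark 6.** The proof only uses that each state is a continuous function of the states in its window. It therefore also covers RoPE, gating, continuous normalization and causal convolutions.

*Sketch of Proof.* Use the tables of Section 3. List what enters the corner from the left for each of the $m$ rows, and from below for each of the $m$ columns. This is a continuous map from about $m^2sd$ table coordinates to $3msD$ numbers. When $m$ is a large enough multiple of $D/d$, the Borsuk–Ulam theorem gives two opposite table contents that the network cannot distinguish. □

The proof is in Appendix B.

## 6 Deeper Transformers Cost No More Than Two Layers

**Theorem 7 (Upper bound).** *For every integer $r\ge1$ there is a constant $C_r$ such that, whenever $D\ge C_rd$,*
$$\ell_\infty\le n+C_r\Big(n\frac{d^2}{D^2}+W\Big(\frac dD\Big)^{r}+1\Big).$$
*There is also an absolute constant $C$ such that, whenever $D\ge Cd$,*
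$$\ell_2\le n+C\Big(n\frac{d^2}{D^2}+1\Big).$$

*Sketch of Proof.* Let $\kappa\approx D/d$. An arbitrary causal map on $m$ consecutive tokens can be evaluated with about $m/(W\kappa)$ spare layers, by streaming additive codes of those tokens. For $m=N$ this gives $n/\kappa$. We gain a second factor $\kappa$ by first reducing $m$ to about $N/\kappa$.

Split the input into a far prefix and about $N/\kappa$ near tokens. We show that each near position needs to ask only $3d$ scalar questions about the prefix. It can choose them before the prefix arrives.

Each possible question is given $\kappa$ private grids. As the prefix passes, the asking position tries to locate it in these grids. It fails only if the prefix is close to a wall of all $\kappa$ of them. A coordinate is close to a wall of at most one grid. So at most $Nd/\kappa$ questions fail on any given prefix, however many possible questions there are.

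The answers to all failing questions fit in one polynomial with about $Nd/\kappa$ coefficients, which the near positions store. The target is now a causal map of about $N/\kappa$ states of dimension $O(d)$. □

The proof is in Appendices C to E.

**Corollary 8 (Square-root law).** *Let $d\ge6$ and let $\sigma$ exceed a suitable absolute constant. The least hidden dimension with which $n+\sigma$ SWA layers simulate all two-layer single-head transformers is*
$$\boxed{D=\Theta\big(d+d\sqrt{n/\sigma}\big).}$$
*If $W\le n$, the same holds for every target depth $L\ge2$ and for all causal maps, with constants independent of $L$.*

*Proof.* Theorem 5 forces $D>(d-5)\sqrt{(n-1)/(17(\sigma+1))}$, and $D\ge d$ by definition. For the converse, apply Theorem 7, with $r=2$ when $W\le n$. Then pad the network with identity layers. □

### 6.1 Through the Lens of the Receptive Field

These results can be read with the depth $\ell$ fixed. For $d\ge6$ and $D\ge Cd$, the longest context on which SWA simulates all two-layer transformers is
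$$W\ell\,\big(1-\Theta(d^2/D^2)\big)\pm O(W).$$
The same formula holds for all causal maps when $W\le\ell$. Each doubling of the hidden dimension thus divides the order of the unusable fraction by four.

In particular, a constant ratio $D/d$ gives a usable context linear in $\ell$. This does not conflict with the horizons near $WH_\ell$ that Anonymous (2026) measure on pretrained models. It shows that the dimension needed to simulate full attention does not explain them.

## 7 Conclusion

Simulating one attention layer only requires covering the input. From the second layer on, hidden dimension and spare depth trade off according to a square-root law. We proved this law for two-layer targets at every window size, and for targets of all depths when $W\le n$.

Two questions remain. We have not determined the best additive dependence on $W$ for deep targets when $W$ is much larger than $n$. Also, our constructions use fine grids, many heads and large MLPs, and we make no claim that they can be realized at practical precision or learned.

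## A Building Blocks and Proof of Theorem 4

### A.1 Programs

A *program of width $b$* keeps a state $\mathbf z_t\in\mathbb R^b$ at each position, initially $[\mathbf x_t,\mathbf 0]$. One step performs
$$\mathbf z_t\leftarrow\Phi_t\Big(\sum_{i=\max(1,t-W)}^{t}\psi_{t,i}(\mathbf z_t,\mathbf z_i)\Big).$$
The maps $\Phi_t$ and $\psi_{t,i}$ are continuous, take values in $\mathbb R^b$, and may depend on the step.

Continuous maps defined on closed sets are extended by Tietze's theorem. We also use, without further comment, that a finite composition of continuous maps is uniformly approximated on a compact set once each factor is approximated well enough near its reachable inputs.

**Lemma 9 (From programs to attention).** *A program of width $b$ with $\ell$ steps can be approximated arbitrarily well by $\ell$ SWA layers of hidden dimension $b+4$.*

*Proof.* Rewrite a step as $\Phi_t(\mathbf z_t+\sum_{i<t}\psi_{t,i})$, with $i$ restricted to the window. To do so, absorb $\psi_{t,t}-\mathbf z_t$ into $\psi_{t,t-1}$, or modify $\Phi_1$ if $t=1$. Use the positional coordinates $[1,t,\gamma^t,\gamma^{-t}]$, and write $\bar{\mathbf z}_t=[\mathbf z_t,1,t]$.

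For $i\ne t$, the matrix $\bar{\mathbf z}_t(\bar{\mathbf z}_i-\bar{\mathbf z}_t)^\top$ determines both vectors. Indeed, one of its rows is $\bar{\mathbf z}_i-\bar{\mathbf z}_t$, and one of its columns is $(i-t)\bar{\mathbf z}_t$. The functions $\exp(\bar{\mathbf z}_t^\top\mathbf A(\bar{\mathbf z}_i-\bar{\mathbf z}_t))$ therefore separate such pairs. They include the constant $1$ and are closed under products. By Stone–Weierstrass, finitely many pairs $(\mathbf A,\mathbf c)$ give
$$\frac{\psi_{t,i}(\mathbf z_t,\mathbf z_i)}{i-t}\approx\sum_{(\mathbf A,\mathbf c)}\mathbf c\,\exp\big(\bar{\mathbf z}_t^\top\mathbf A(\bar{\mathbf z}_i-\bar{\mathbf z}_t)\big)$$
to any accuracy, for all $i<t$ in the window and all states in a given compact set.

For each pair, use a head with logit $\bar{\mathbf z}_t^\top\mathbf A\bar{\mathbf z}_i+\gamma^{-t}\gamma^{i}\log\gamma$ and value $\gamma i\,\mathbf c$. The second term of the logit equals $\log\gamma$ for $i=t$, and tends to $0$ for $i<t$ as $\gamma\to\infty$. Hence, uniformly for $i<t$,
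$$\gamma\alpha_{ti}\to\exp\big(\bar{\mathbf z}_t^\top\mathbf A(\bar{\mathbf z}_i-\bar{\mathbf z}_t)\big).$$
The head outputs $\gamma t\,\mathbf c+\mathbf c\sum_{i<t}\gamma\alpha_{ti}(i-t)$. So the heads together add approximately $\sum_{i<t}\psi_{t,i}$, plus a known function of $t$.

Choose one $\gamma$ large enough for all layers. By universal approximation, the residual MLP can remove the known term and apply $\Phi_t$ to any accuracy. No head or MLP writes to the positional coordinates. □

### A.2 The Conveyor

**Lemma 10 (Conveyor).** *Suppose every position $i$ holds $\mathbf z_i\in\mathbb R^b$ after step $T$. Using $b$ more coordinates, position $t$ can add any continuous function of $\mathbf z_i$ and its own current state to an accumulator at step $T+\lceil(t-i)/W\rceil$, simultaneously for all $i<t$.*

*Proof.* At each step, copy a register from $p-W$ to $p$. After step $T+j$, position $p$ holds $\mathbf z_{p-jW}$ whenever this exists. For $j=0$, the original register plays this role. If $j=\lceil(t-i)/W\rceil-1$, then $i+jW\in[t-W,t-1]$, so $t$ can read $\mathbf z_i$ in the next step. □

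*Proof of Theorem 4.* Use $d$ coordinates for $\mathbf x_t$, $d$ for the conveyor, and $d+1$ for $\sum_{i\le t}\mu(\mathbf x_t,\mathbf x_i)$. Add the term $i=t$ in step $1$. The sum is complete in step $n$, whose map $\Phi_t$ forms the output. The width is $3d+1$, and Lemma 9 applies. □

### A.3 The Bus

From now on, $\kappa\ge1$ is an integer and $n_t=\lceil t/W\rceil$. Data on an interval $S$ are *ready at time $\tau$* if every $t\in S$ holds its part after step $n_t+\tau$ and keeps it afterwards. Time thus measures delay relative to a front moving $W$ positions per step.

**Lemma 11 (Bus).** *Let $(\mathbf z_i)_{i\in S}$ be ready at time $\tau$. For rounds $\rho\in[R]$ and residues $c$ modulo $W$, let $E_i^{\rho,c}$ be continuous maps into $\mathbb R^b$. Put*
$$B_p^\rho=\sum_{i\in S,\ i\le p}E_i^{\rho,\,p\bmod W}(\mathbf z_i).$$
*For any continuous maps $\Theta^\rho_{t,p}$, the sums*
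$$\sum_{\rho\in[R]}\ \sum_{p\in S\cap(t-W,t]}\Theta_{t,p}^\rho(\mathbf z_t,B_p^\rho)$$
*can be made ready at time $\tau+R+1$, using $b$ more coordinates and an accumulator.*

*Proof.* Position $p$ computes $B_p^\rho$ at step $n_p+\tau+\rho$. It reads $B_{p-W}^\rho$, computed one step earlier and taken to be zero if $p-W\notin S$. It then adds the terms with $i\in S\cap(p-W,p]$.

Position $t$ reads $B_p^\rho$ in the following step. Since $n_p\in\{n_t-1,n_t\}$, that step lies between $n_t+\tau+1$ and $n_t+\tau+R+1$. □

Take $R=\lceil |S|/(W\kappa)\rceil$ and divide the bus into $\kappa$ slots. Each position can then own one slot in one round of its residue class. This gives two operations, each taking time $R+1$ and $O(\kappa d)$ additional width.

- **Sending.** Each $t$ obtains $\sum_{i\in S,\,i\le t}E_{t,i}(\mathbf z_i)$, for maps with values of dimension $O(d)$. Every sender adds its term to the slot of $t$.
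- **Reading.** Each $t$ obtains $\sum_{i\in S,\,i\le t}\psi_{t,i}(\mathbf z_t,\mathbf z_i)$, for data and values of dimension $O(d)$. Every $i$ writes $\mathbf z_i$ to its own slot. If $i\le t$, exactly one $p\in(t-W,t]$ is congruent to $i$, and it satisfies $p\ge i$.

## B Proof of Theorem 5

We use the Borsuk–Ulam theorem in the following form. A continuous map from the unit sphere of a $p$-dimensional normed space to $\mathbb R^{p'}$, with $p'<p$, takes the same value at some pair of opposite points.

**Parameters.** Put
$$d'=d-5,\qquad \sigma=\ell-n+1,\qquad s=\sigma W,\qquad m=\lfloor 4D/d'\rfloor .$$
The hypothesis says $1\le\sigma\le(n-1)d'^2/(17D^2)$. Since $W(n-1)<N-1$ and $D\ge d'$, we get
$$m^2s\le N-1-s,\qquad md'>3D,\qquad r_0:=n-1-\sigma\ge0 .$$

**The cut.** The outputs at the last $s$ positions are determined by two collections of states.

- $\mathbf A$ consists of the states at positions $(N-s-W,N-s]$ in layers $r_0,\dots,\ell-1$. It has $2\sigma WD=2sD$ coordinates. By causality it does not depend on the last $s$ tokens.
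- $\mathbf B$ consists of the states at the last $s$ positions in layer $r_0$. It has $sD$ coordinates. It does not depend on the first token, because $N-s+1-Wr_0=N+1-W(n-1)>1$.

**The target.** Write a token as $[u,q,k,q',k',\mathbf w]$, with $\mathbf w\in\mathbb R^{d'}$. The first layer attends uniformly and adds the average of the $u_i$ to $q_t$. The second has logits $\beta(q_tk_i+q'_tk'_i)$ and adds the weighted average of the $\mathbf w_i$ to $\mathbf w_t$.

**The inputs.** Choose distinct $u^1,\dots,u^m\in[0,1/4]$. For $t>N-s$ and $b\in[m]$, choose $q_t^b\in[0,1/4]$ generically, so that the $m^2s$ numbers $q_t^b+u^a/t$ are distinct.

Assign each triple $(t,a,b)$ its own position in $[2,N-s]$. Give that position the key $k=q_t^b+u^a/t$ and a variable value $\mathbf w^{t,a,b}\in[-1,1]^{d'}$. All other positions have $k=1$ and $\mathbf w=\mathbf 0$. Every position has $q'=1$ and $k'=-k^2/2$.

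In input $(a,b)$, the first token has $u=u^a$, and each $t>N-s$ has $q=q_t^b$. All remaining $u$ and $q$ coordinates are zero.

After the first layer, position $t>N-s$ has query $q=q_t^b+u^a/t$. Its logit for a key $k$ is $\beta(q^2-(q-k)^2)/2$, which is largest exactly at the position assigned to $(t,a,b)$. Fix $\beta$ so that this position always receives weight at least $7/8$. The $\mathbf w$-part of the target's output is then within $1/4$ of $\mathbf w^{t,a,b}$.

**The collision.** Let $\mathbf T=(\mathbf w^{t,a,b})\in\mathbb R^{m^2sd'}$. On input $(a,b)$, the two collections have the form $\mathbf A_a(\mathbf T)$ and $\mathbf B_b(\mathbf T)$. The continuous map
$$\mathbf T\mapsto\big(\mathbf A_1(\mathbf T),\dots,\mathbf A_m(\mathbf T),\mathbf B_1(\mathbf T),\dots,\mathbf B_m(\mathbf T)\big)$$
has $3msD<m^2sd'$ coordinates. So it agrees on $\mathbf T$ and $-\mathbf T$ for some $\mathbf T$ with $\|\mathbf T\|=1$.

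Choose $(t,a,b)$ with $\|\mathbf w^{t,a,b}\|=1$. On input $(a,b)$, the network gives the same output at $t$ for both tables. The target's two outputs differ by at least $3/2$. One of the two errors is therefore at least $3/4$. □

## C Summarizing a Long Prefix

### C.1 Grids and Codes

Fix a cube $I^p$, a mesh $\delta>0$ and an integer $G\ge1$, and put $\eta=\delta/(5G)$. A *system of $G$ grids* is defined as follows.

The *wall* $\Gamma_g$ of grid $g\in[G]$ is the open $\eta$-neighbourhood of $\delta(g/G+\mathbb Z)$. Its *thick wall* is the open $2\eta$-neighbourhood. Thick walls of different grids are at least $\eta$ apart.

The *cells* of $g$ are the components of $(I\setminus\Gamma_g)^p$. They are finitely many disjoint closed boxes of diameter at most $\delta$. Fix a representative point in each cell, and write $\hat{\mathbf u}_g$ for the representative of the cell containing $\mathbf u$, when there is one.

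Let $\chi_g:\mathbb R\to[0,1]$ be continuous, equal to $1$ on the wall and to $0$ outside the thick wall. Let $\iota_g$ be continuous and take distinct constant values in $\{0,\dots,B-1\}$ on the components of $I\setminus\Gamma_g$, for a large integer $B$. Define the *code* and the *confidence* by
$$\operatorname{code}_g(\mathbf u)=\sum_{e=1}^p\big[B^e\iota_g(u_e),\ \chi_g(u_e)\big]\in\mathbb R^2,\qquad \lambda_g(\mathbf u)=\max\Big(0,\,1-\sum_{e=1}^p\chi_g(u_e)\Big).$$
We need two facts.

**(G1)** If $\lambda_g(\mathbf u)>0$, then $\mathbf u$ lies in a cell, and the first entry of the code identifies that cell. Hence, for any function $F$ on the representatives, $\lambda_g(\mathbf u)F(\hat{\mathbf u}_g)$ is a continuous function of the code. To see this, interpolate $F$ in the first entry. The product is understood to be zero when $\lambda_g=0$.

**(G2)** On a set of diameter less than $\eta$, at most $p$ grids have confidence below $1$ anywhere. Indeed, each coordinate projection of the set meets at most one thick wall.

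If $G>p$, it follows that $\sum_g\lambda_g\ge1$. For continuous $F$, the average
$$\frac{\sum_g\lambda_g(\mathbf u)F(\hat{\mathbf u}_g)}{\sum_g\lambda_g(\mathbf u)}\tag{1}$$
then tends uniformly to $F(\mathbf u)$ as $\delta\to0$.

**Lemma 12 (Decoding).** *Let $\Sigma$ and $F$ be continuous maps from a compact metric space to Euclidean spaces. Suppose $\Sigma(x)=\Sigma(x')$ implies $\|F(x)-F(x')\|\le\varepsilon$. Then $\|H\circ\Sigma-F\|\le2\varepsilon$ for some continuous $H$.*

*Proof.* By compactness, there is $\rho>0$ such that $\|\Sigma(x)-\Sigma(x')\|<\rho$ implies $\|F(x)-F(x')\|\le2\varepsilon$. Cover the image of $\Sigma$ by finitely many open balls of radius $\rho$ centred at points $\Sigma(x_j)$. Let $H$ average the values $F(x_j)$ with a partition of unity subordinate to this cover. □

### C.2 Few Questions per Token Suffice

**Definition 13 (Questions and addresses).** Let $\mathcal W$ be a compact metric space. *Questions* are continuous functions $\varphi_1,\dots,\varphi_M:\mathcal W\to\mathbb R$. A real vector $\boldsymbol\xi$, whose coordinates we call *addresses*, *asks* question $\alpha\in[M]$ if one of its coordinates equals $\alpha$.

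**Lemma 14 (Few questions).** *Let $\mathcal X\subset\mathbb R^d$ be a cube, let $f_t:\mathcal W\times\mathcal X^t\to\mathbb R^d$ be continuous for $t\in[m]$, and let $\varepsilon>0$. There are $\varepsilon'>0$, finitely many questions $\varphi_\alpha$, and continuous maps $\boldsymbol\xi_t:\mathcal X^t\to\mathbb R^{3d}$ with the following property.*

*Let $t\in[m]$, $\mathbf y\in\mathcal X^t$ and $\mathbf w,\mathbf w'\in\mathcal W$. If $|\varphi_\alpha(\mathbf w)-\varphi_\alpha(\mathbf w')|\le\varepsilon'$ for every question asked by one of $\boldsymbol\xi_1(\mathbf y_{\le1}),\dots,\boldsymbol\xi_t(\mathbf y_{\le t})$, then*
$$\|f_t(\mathbf w,\mathbf y)-f_t(\mathbf w',\mathbf y)\|\le\varepsilon .$$

*Proof.* We use induction on $m$, for all $\mathcal W$ at once. For $m=0$ no questions are needed.

Apply the induction hypothesis to $f_2,\dots,f_m$, with $(\mathbf w,\mathbf y_1)\in\mathcal W\times\mathcal X$ as the parameter. We obtain a tolerance $\varepsilon''$, which we may take to be at most $\varepsilon$, questions $\theta_\alpha(\mathbf w,\mathbf y_1)$, and address vectors $\boldsymbol\zeta_t(\mathbf y_2,\dots,\mathbf y_t)$. Put $\varepsilon'=\varepsilon''/3$. We must remove $\mathbf y_1$ from the questions.

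*One grid per old question.* Take a system on $\mathcal X$ with one grid for each $\alpha$. Choose the mesh so that every $\theta_\alpha(\mathbf w,\cdot)$ varies by at most $\varepsilon'$ on each cell, uniformly in $\mathbf w$. For $e\in[d]$, define
$$g_e(\mathbf w,\mathbf y_1)=\sum_\alpha\chi_\alpha(y_{1,e})\,\theta_\alpha(\mathbf w,\mathbf y_1),$$
which is zero if there are no old questions. If $y_{1,e}$ lies in the wall of grid $\alpha$, then $g_e=\theta_\alpha$, because thick walls are disjoint. Thus these $d$ functions cover the wall cases of all old questions together.

*The first token's questions.* Put $F=[f_1,g_1,\dots,g_d]\in\mathbb R^{2d}$. For $j\in[3d]$, let $\mathbf a_j=c\,(1,j,\dots,j^{2d-1})$. Any $2d$ of these vectors are independent. Choose $c$ so large that
$$\|\mathbf v\|\le\max_{j\in J}|\mathbf a_j^\top\mathbf v|\qquad\text{for all }\mathbf v\text{ and all }J\subset[3d]\text{ with }|J|=2d.$$
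Take a second system on $\mathcal X$, with $3d$ grids, so fine that every $\mathbf a_j^\top F(\mathbf w,\cdot)$ varies by at most $\varepsilon'$ on each cell.

*New questions and addresses.* Write $\mathbf y_C$ for the representative of a cell $C$. The new questions are:

- $\theta_\alpha(\cdot,\mathbf y_C)$, for each cell $C$ of grid $\alpha$ in the first system;
- $\mathbf a_j^\top F(\cdot,\mathbf y_C)$, for each cell $C$ of grid $j$ in the second system.

Let $\xi_{1,j}$ be the index of question $(j,C)$ whenever $\mathbf y_1\in C$. For $t\ge2$, let $\xi_{t,j}$ be the index of question $(\alpha,C)$ whenever $\zeta_{t,j}=\alpha$ and $\mathbf y_1\in C$. Each address is prescribed to be constant on finitely many disjoint closed sets, so it has a continuous extension.

*Verification.* Suppose $\mathbf w$ and $\mathbf w'$ agree within $\varepsilon'$ on all new questions asked up to $t$. By (G1) and (G2), $\mathbf y_1$ lies in a cell of at least $2d$ grids of the second system. For these $j$, the two values of $\mathbf a_j^\top F(\cdot,\mathbf y_1)$ differ by at most $3\varepsilon'$. Hence
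$$\|F(\mathbf w,\mathbf y_1)-F(\mathbf w',\mathbf y_1)\|\le\varepsilon''.\tag{2}$$
This settles $t=1$.

For $t\ge2$, let $\alpha$ be asked by one of $\boldsymbol\zeta_2,\dots,\boldsymbol\zeta_t$. If $\mathbf y_1$ lies in a cell $C$ of grid $\alpha$, then $(\alpha,C)$ is asked, and
$$|\theta_\alpha(\mathbf w,\mathbf y_1)-\theta_\alpha(\mathbf w',\mathbf y_1)|\le3\varepsilon'=\varepsilon''.$$
Otherwise some $y_{1,e}$ lies in the wall of grid $\alpha$. Then $\theta_\alpha=g_e$, and (2) gives the same bound. The induction hypothesis now applies to $(\mathbf w,\mathbf y_1)$ and $(\mathbf w',\mathbf y_1)$. □

Below, any quantity defined for integer addresses in $[M]$ is extended to real addresses by linear interpolation, and is constant outside $[1,M]$. This keeps all maps continuous. The values at other addresses play no role in the arguments.

### C.3 Shortening the Context

Given integers $m,K\ge1$, consider the *segments*
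$$S_a=(a,a+3K]\cap[m],$$
for $a=0$ and for the positive multiples $a$ of $K$ with $a+2K<m$. Segment $S_0$ is *responsible* for all its positions. For $a>0$, segment $S_a$ is responsible for its positions $t>a+2K$. Every position has one responsible segment and lies in at most three segments. The segments can therefore be processed in parallel, at three times the width.

On $S_0$, a causal map depends only on the segment's own tokens. The next lemma treats the other segments.

**Lemma 15 (Shortening).** *Let $f$ be a causal map of dimension $d$ on $m$ tokens. Let $K\ge m/\kappa$, $\varepsilon>0$, and let $S_a$ be a segment with $a>0$. The outputs for which $S_a$ is responsible are computed within $2\varepsilon$ by four continuous stages on $S_a$:*

1. *a causal map of the tokens in $S_a$, giving $\boldsymbol\xi_t\in\mathbb R^{3d}$;*
2. *sums $\mathbf c_t=\sum_{i\le a}\psi_{t,i}(\boldsymbol\xi_t,\mathbf x_i)\in\mathbb R^{8\kappa d}$;*
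3. *sums $\mathbf e_t=\sum_{i\in S_a,\,i\le t}E_{t,i}(\mathbf c_i)\in\mathbb R^{d+1}$;*
4. *a causal map of summaries $\mathbf s_t\in\mathbb R^{8d}$, each a function of $(\mathbf x_t,\boldsymbol\xi_t,\mathbf c_t,\mathbf e_t)$.*

*Proof.* Put $\mathbf w=\mathbf x_{\le a}$, which has $ad$ coordinates. Apply Lemma 14 to the outputs on $S_a$, with parameter $\mathbf w$. Its addresses form Stage 1.

*Coarse grids.* Take a system on the cube of $\mathbf w$ with $\kappa$ private grids for each question. Choose its mesh $\delta$ so that every question varies by at most $\varepsilon'/2$ on sets of diameter $\delta$. Let $\eta$ be the wall parameter of this system.

For each address $\alpha=\xi_{t,j}$, the vector $\mathbf c_t$ contains the codes of $\mathbf w$ in the $\kappa$ grids of $\alpha$. These take $6\kappa d$ coordinates in total. Codes are sums over coordinates, so they have the form required in Stage 2. By (G1), they yield the continuous quantities
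$$\nu_{t,j}=\sum_g\lambda_g(\mathbf w),\qquad \nu'_{t,j}=\sum_g\lambda_g(\mathbf w)\,\varphi_\alpha(\hat{\mathbf w}_g),$$
where $g$ ranges over the grids of $\alpha$.

Call a question *blocked at $\mathbf w$* if all its grids have confidence zero. If $\alpha$ is not blocked, then $\nu_{t,j}>0$, and $\nu'_{t,j}/\nu_{t,j}$ is within $\varepsilon'/2$ of $\varphi_\alpha(\mathbf w)$.

*Fine grids.* Take another system, with $K\kappa d>ad$ grids and mesh less than $\eta$. Assign $\kappa d$ of them to each position $t\in(a,a+K]$. Their codes of $\mathbf w$ fill the other $2\kappa d$ coordinates of $\mathbf c_t$. At the remaining positions these coordinates are zero.

Let $C$ be a fine cell, with representative $\mathbf w_C$. By (G2), at most $ad$ coarse grids have confidence below $1$ somewhere on $C$. So at most $ad/\kappa<Kd$ questions are blocked somewhere on $C$. Choose a polynomial $P_C$ of degree less than $Kd$ with
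$$P_C(\alpha)=\varphi_\alpha(\mathbf w_C)\qquad\text{for all these questions }\alpha .$$
Let $P$ be the confidence-weighted average, as in (1), of the polynomials of the fine cells containing $\mathbf w$. If $\alpha$ is blocked at $\mathbf w$, each polynomial in this average is accurate at $\alpha$. Hence
$$|P(\alpha)-\varphi_\alpha(\mathbf w)|\le\varepsilon'/2 .$$

Assign $d$ coefficients of $P$ to each position in $(a+K,a+2K]$. By (G1), their numerators and their common denominator are sums of continuous functions of the $\mathbf c_i$, over $i\in(a,a+K]$. This is Stage 3.

*Summaries.* Let $\mathbf s_t$ consist of $\mathbf x_t$, the $6d$ numbers $\nu_{t,j},\nu'_{t,j}$, and the $d$ coefficients assigned to $t$, or zeros if there are none.

Fix $t>a+2K$, and consider two inputs with equal summaries on $(a,t]$. They have the same tokens there, so they ask the same questions. They also have the same $P$. An asked question either has the same positive $\nu$ and the same $\nu'$ for both inputs, or is blocked for both. In either case, its two true values are within $\varepsilon'/2$ of a common number.

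By Lemma 14, the two values of $f_t$ differ by at most $\varepsilon$. Lemma 12 provides Stage 4. □

## D Proof of Theorem 7 for Arbitrary Causal Maps

We treat short intervals, then longer intervals, then the whole sequence. Different stages use separate registers. Inputs and outputs of intermediate causal maps are padded with zeros to a common dimension.

### D.1 At Most Three Windows

**Lemma 16.** *For every $r\ge1$, a causal map of dimension $d$ on $m\le3W$ consecutive positions can be approximated arbitrarily well in $O_r(m/\kappa^r+1)$ steps and width $O_r(\kappa d)$.*

*Proof.* On such an interval, Lemma 10 computes any sum $\sum_{i\le t}\psi_{t,i}(\mathbf z_t,\mathbf z_i)$ in three steps. Call this a pass.

For $r=1$, take a sufficiently fine system of $md+1$ grids. In each pass, position $t$ computes $\kappa d$ codes of its prefix within the interval. It adds their contributions to the numerator and denominator of (1), with $F=f_t$, and discards the codes. This takes $O(m/\kappa+1)$ passes.

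To go from $r$ to $r+1$, use Lemma 15 with $K=\lceil m/\kappa\rceil$. Stages 2 and 3 take one pass each. Stages 1 and 4, and the map on $S_0$, are causal maps of dimension at most $8d$ on at most $\min(m,3K)$ positions. By induction they take
$$O_r(K/\kappa^r+1)=O_r(m/\kappa^{r+1}+1)$$
steps. The width grows by a constant factor. □

### D.2 Longer Intervals

**Lemma 17.** *Suppose inputs of dimension $d$ on an interval of $m$ positions are ready at time $\tau$. For every $r\ge1$, an arbitrarily accurate approximation of any causal map of these inputs can be made ready at time*
$$\tau+O_r\Big(\frac{m}{W\kappa}+\frac W{\kappa^r}+1\Big),$$
*in width $O_r(\kappa d)$.*

*Proof.* Number the positions of the interval from $1$, and use the segments of Appendix C.3 with $K=W$. The positions of one segment can be synchronized by waiting at most three steps. Lemma 16 handles $S_0$.

For $a>0$, apply Lemma 14 with $\mathbf w=\mathbf x_{\le a}$, and compute the addresses by Lemma 16. In one more step, each $t\in S_a$ with $t>a+W$ copies the addresses of $t-W$. It now holds $6d$ addresses.

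Take one system of $md+1$ grids, fine enough that the questions of every segment vary by at most the corresponding $\varepsilon'/2$ across a cell. Distribute the grids among the pairs (round, residue), at most $\kappa d$ per pair. This needs $R=O(m/(W\kappa)+1)$ rounds. Apply Lemma 11 with $B_p^\rho$ equal to the codes of $\mathbf x_{\le p}$ in the grids assigned to $(\rho,p\bmod W)$.

A position $t>a+W$ reads every grid exactly once, at some $p>a$. Each code of positive confidence identifies a cell for $\mathbf x_{\le p}$, and hence a cell for $\mathbf w$. By (G2), some grid has confidence $1$ on the whole input, and so on every prefix. Averaging as in (1), position $t$ obtains $\varphi_\alpha(\mathbf w)$ within $\varepsilon'/2$ for every question $\alpha$ among its addresses.

Let the summary of a position consist of its token and these $6d$ answers, with zeros in place of answers on $(a,a+W]$. For $t>a+2W$, the summaries on $(a,t]$ contain answers to all questions asked on $(a,t]$. By Lemmas 14 and 12, a continuous function of these summaries approximates $f_t$ within $2\varepsilon$. Lemma 16 evaluates these functions. □

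### D.3 The Whole Sequence

Apply Lemma 15 with $m=N$ and $K=W\lceil N/(W\kappa)\rceil$. Let the integer $\Delta$ bound the delay in Lemma 17 for $3K$ positions and dimension $8d$. We can take
$$\Delta=O_r\big(n/\kappa^2+W/\kappa^r+1\big).$$
Lemma 17 handles $S_0$. For $a>0$, schedule the four stages as follows.

1. The tokens are present from the start, so on $S_a$ they are ready at time $-a/W$. By Lemma 17, position $t$ has its addresses after step $n_t-a/W+\Delta$.

2. Start a conveyor of the original tokens after step $\Delta+1$. Position $t$ meets token $i\le a$ at step $\Delta+1+\lceil(t-i)/W\rceil$. Since $W$ divides $a$, this step is at least $n_t-a/W+\Delta+1$, so the addresses are already available. It is also at most $n_t+\Delta+1$. Stage 2 is therefore ready at time $\Delta+1$.

3. Stage 3 is a sending operation on $S_a$. It takes time $O(K/(W\kappa)+1)=O(n/\kappa^2+1)$.

4. Stage 4 takes one step to form the summaries, and time at most $\Delta$ by Lemma 17.

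A last step moves the results to the output coordinates. Since $n_N\le n+1$, the program has
$$n+O_r\big(n/\kappa^2+W/\kappa^r+1\big)$$
steps. By Lemma 9, it needs hidden dimension at most $c_r\kappa d$ for some constant $c_r$. Choosing $\kappa=\lfloor D/(c_rd)\rfloor$ proves the first bound of Theorem 7. □

## E Proof of Theorem 7 for Two Layers

The term $W/\kappa^r$ comes only from Stages 1 and 4. For a two-layer target, both can be done directly.

Keep $K$ and the segments of Appendix D.3. Let $\mu_1,\mu_2$ be the maps of Section 2.1 for the two layers. The conveyor makes the first-layer outputs $\mathbf h_t$ ready at time $0$. For a position $t$ with responsible segment $S_a$, we need
$$\sum_{i\le a}\mu_2(\mathbf h_t,\mathbf h_i)+\sum_{a<i\le t}\mu_2(\mathbf h_t,\mathbf h_i).$$
The second sum is a reading operation on $S_a$, and takes time $O(n/\kappa^2+1)$.

For the first sum, assume $a>0$. Put $\mathbf w=\mathbf x_{\le a}$ and
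$$\mathbf y_t=\Big[\mathbf x_t,\ \sum_{a<i\le t}\mu_1(\mathbf x_t,\mathbf x_i)\Big]\in\mathbb R^{2d+1}.$$
The state $\mathbf h_t$ is a continuous function of $(\mathbf w,\mathbf y_t)$, and each $\mathbf h_i$ with $i\le a$ is a continuous function of $\mathbf w$. So the first sum equals $g(\mathbf w,\mathbf y_t)$ for one continuous map $g$.

Apply Lemma 14 to $g$, with a single token of dimension $2d+1$. The $O(d)$ addresses of $t$ are then functions of $\mathbf y_t$ alone. The conveyor supplies $\mathbf y_t$ by step $n_t-a/W$. We can therefore run Stages 2 and 3 as in Appendix D.3, with $\Delta=0$. The bound on the number of blocked questions is unchanged, since it does not depend on the number of addresses.

A further reading operation, over the positions that store the coefficients of $P$, gives $t$ the value of $P$ at each of its addresses. Position $t$ now holds $\mathbf y_t$ and, for each address, the three numbers $\nu_{t,j}$, $\nu'_{t,j}$ and $P(\xi_{t,j})$. As in Lemma 15, two inputs that agree on these data agree within $\varepsilon'$ on every asked question. By Lemmas 14 and 12, a continuous function of the data approximates $g(\mathbf w,\mathbf y_t)$ within $2\varepsilon$. One more step evaluates it and forms the output.

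The program has $n+O(n/\kappa^2+1)$ steps and width $O(\kappa d)$. Lemma 9, with $\kappa$ proportional to $D/d$, gives the second bound of Theorem 7. □
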